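\documentclass[leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tbigO}{\tilde{\mathcal{O}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\fam}{\mathcal{S}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\mh}{{\small MH}\xspace}
\newcommand{\srw}{{\small SRW}\xspace}
\newcommand{\psrw}{{\small PSRW}\xspace}
\newcommand{\block}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{\Large Tight diameter bounds for $k$-subgraph random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to sample connected $k$-node subgraphs is to run a random walk that exchanges one node at a time.
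For fixed $k$, Matsuno and Gionis showed that the Metropolis--Hastings walk mixes in $\tbigO(n\Delta^kD)$ steps on graphs with $n$ nodes, maximum degree $\Delta$ and diameter $D$.
We determine how far this bound can be improved.
For every fixed $k\ge2$ and all upper bounds $n>\Delta>k$ and $D\ge2$ on the three parameters, we find the worst-case relaxation time up to a constant factor, and hence the worst-case mixing time up to a factor $\bigO(\log n)$.
We do the same for the simple walk that underlies the \psrw method.
For $D\le k-3$ the answer is $\Theta(\Delta^D)$, so the exponent is the diameter and not the subgraph size.
For $D=k-2$ and $D=k-1$ the exponents are fractions, and they differ between the two walks.
We also let $k$ grow, up to a small power of $n$.
For each fixed $D\ge2$, the walks then mix in polynomial time on all graphs of diameter at most $D$ if and only if $k=\bigO(\log n)$.
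\end{abstract}

\section{Introduction}

The frequencies of small connected subgraphs are among the basic statistics of a social or biological network.
There are usually too many such subgraphs to list, so the frequencies are estimated from samples.
Two standard samplers walk on the set of connected $k$-node induced subgraphs, replacing one node per step.
The Metropolis--Hastings walk (\mh) converges to the uniform distribution~\cite{guise}.
The simple random walk (\srw) converges to a distribution proportional to degrees, and the \psrw method turns its steps into samples of size $k+1$~\cite{psrw}.
In both cases the cost of a sample is governed by the mixing time.

Matsuno and Gionis~\cite{mg} bounded these mixing times in terms of the number of nodes $n$, the maximum degree $\Delta$ and the diameter $D$.
Their bound is $\tbigO(k!\,\Delta^{k}(D+k)n)$ for \mh and $\tbigO(k!\,\Delta^{k+1}(D+k)n)$ for \srw, where $\tbigO$ hides logarithms and polynomial factors in $k$.
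The diameter enters only as the length of their canonical paths, and they allow for a constant fraction of all paths to cross one transition.
Many networks, however, have a diameter comparable to the subgraph sizes of interest.
One subgraph can then reach across the whole network, and it is unclear whether such a bottleneck can exist.

In this paper we find the best possible bound in these parameters.
Let $T_k(n,\Delta,D)$ be the largest relaxation time, that is, inverse spectral gap, over graphs with at most $n$ nodes, maximum degree at most $\Delta$ and diameter at most $D$.
To treat both walks together, put
\[
\kappa=k-1\ \text{ for \mh},\qquad \kappa=k\ \text{ for \srw},\qquad J=\lfloor (D-k)/2\rfloor .
\]
We prove that for fixed $k\ge2$, and all $n>\Delta>k$ and $D\ge2$,
\begin{equation}\label{eq:main}
T_k(n,\Delta,D)\asymp
\begin{cases}
\Delta^{D} & \text{if } D\le k-3,\\[2pt]
\Delta^{D-\frac{\kappa-1}{\kappa D}} & \text{if } D=k-2,\\[2pt]
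\Delta^{D-\frac{\kappa}{\kappa+1}} & \text{if } D=k-1,\\[2pt]
\Delta^{D-1} & \text{if } D=k,\\[2pt]
\Delta^{k}(\Delta-1)^{J} & \text{if } D>k,\ (\Delta-1)^J\le n,\\[2pt]
\min\{n\Delta^k(1+J-\log_{\Delta-1}n),\ n^2\Delta^\kappa\} & \text{if } D>k,\ (\Delta-1)^J> n,
\end{cases}
\end{equation}
where $\asymp$ hides factors that depend only on $k$.

Thus the \mh bound of~\cite{mg} is tight, up to its logarithm, when $k+1+4\log_{\Delta-1}n\le D\le n/\Delta$.
For small diameter it is far from tight.
At diameter two, for example, the worst-case relaxation time of \mh has order $\Delta^{4/3}$ for $k=3$, order $\Delta^{5/3}$ for $k=4$, and order $\Delta^2$ for every fixed $k\ge5$.

\smallskip
In summary, we make the following contributions.
\begin{itemize}\setlength{\itemsep}{0pt}
\item We construct graphs that attain every line of~\eqref{eq:main}, and we prove the matching upper bounds (Theorem~\ref{thm:main}).
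\item We show that both walks have relaxation time at most $2^{\bigO(k)}\Delta^{D}$, for all $k\ge2$ and $\Delta\ge3$ (Theorem~\ref{thm:general}).
\item We show that an exponential dependence on $k$ is unavoidable already at diameter two (Theorem~\ref{thm:exp}).
For fixed $D\ge2$ and $k$ at most a small power of $n$, this places the threshold for worst-case polynomial mixing at $k=\Theta(\log n)$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:main} contains the bounds and the constructions, and Section~\ref{sec:conclusion} concludes.
Three lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

Bressan et al.~\cite{bcklp} gave the first mixing-time bounds for walks on $k$-subgraphs.
They showed that $n^{\Omega(k)}$ steps can be necessary even when the input graph has high conductance.
Agostini et al.~\cite{abh} related the mixing time to the mixing time $t(G)$ of the ordinary random walk on $G$.
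Bressan~\cite{bressan} sharpened that relation to $t(G)\,k^{\bigO(k)}(\Delta/d_{\min})^{k-1}\log n$, where $d_{\min}$ is the minimum degree, and showed that this is tight in those parameters up to $k^{\bigO(k)}$ and logarithmic factors.
His theorem concerns the simple walk in which consecutive subgraphs must have a connected intersection.
Our results hold with or without this requirement.
In all these upper bounds, as in~\cite{mg}, the exponent of $\Delta$ grows with $k$ when the degrees are very uneven.
We show that it need never exceed the diameter.

For the ordinary walk on $G$, Landau and Odlyzko~\cite{lo} bounded the relaxation time by $\bigO(n\Delta D)$.
Aksoy et al.~\cite{actt} found the sharp form of this bound for $D\gg\log n$, using two regular graphs joined by a path.
Our construction for $D>k$ adapts this familiar barbell.
The constructions for $D\le k$ are of a different kind.

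Our upper bounds use random canonical paths, that is, Sinclair's multicommodity flows~\cite{sinclair}.
The idea of sliding a subgraph along a shortest path comes from the diameter lemma of~\cite{mg}.
We also charge a subgraph to its node of largest degree, as in~\cite{bressan}, and use the halving argument behind heavy-path decompositions~\cite{st}.

Other samplers avoid these walks by preprocessing the graph.
They include color coding~\cite{bcklp}, recursive subgraph sampling~\cite{mg} and Bressan's rejection samplers~\cite{bressan}.
Our lower bounds concern the two walks and do not apply to those methods.
When $k$ is part of the input, Read-McFarland and \v{S}tefankovi\v{c}~\cite{rs} ruled out efficient sampling on general graphs unless $\mathrm{RP}=\mathrm{NP}$, and also gave negative results for local Markov chains.
Our lower bound for growing $k$ holds at diameter two, where it matches the upper bound up to the base of the exponential.

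\section{Subgraph sampling on graphs of given diameter}\label{sec:main}

\subsection{Terminology and problem definition}

Throughout, $k\ge2$, and $G=(V,E)$ is a simple connected graph with $k<|V|\le n$, maximum degree at most $\Delta$ and diameter at most $D$.
We write $\Gamma(v)$ for the set of neighbors of a node $v$, and $d(v)=|\Gamma(v)|$.
A nonempty set of nodes is \emph{connected} if it induces a connected subgraph.
A \emph{state} is a connected set of $k$ nodes.
In the \emph{$k$-state graph} $G^{(k)}$, two states are adjacent if they share $k-1$ nodes.
We write $d(X)$ for the degree of a state $X$ in $G^{(k)}$.

One may also require the $k-1$ shared nodes to be connected, as in~\cite{bressan}.
Our proofs cover both conventions.
Every edge that we construct has a connected intersection, and when we bound a number of edges from above we count those of the larger graph.

Both walks are lazy.
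They move from $X$ to an adjacent state $X'$ with probability $c(XX')/(2\mu(X))$, where the \emph{weights} $\mu$ and the \emph{capacities} $c$ are
\begin{align*}
\text{\mh:}\quad &\mu(X)=1, && c(XX')=1/\max\{d(X),d(X')\};\\
\text{\srw:}\quad &\mu(X)=d(X), && c(XX')=1 .
\end{align*}
Each walk is reversible, and its stationary distribution is proportional to $\mu$.
We denote its relaxation time by $\trel$, and its mixing time to total variation distance $\varepsilon$ by $\tau(\varepsilon)$.

\begin{problem}[Worst-case relaxation time]
Given integers $n>\Delta>k\ge2$ and $D\ge2$, determine for each walk the maximum $T_k(n,\Delta,D)$ of $\trel$ over all graphs $G$ as above.
\end{problem}

When $k$ is said to be fixed, hidden constants may depend on $k$ and on nothing else.
The constant in $2^{\bigO(k)}$ is always absolute.

\subsection{Overview}

We first collect the tools that are used in all ranges of the parameters.

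\block{Relaxation time.}
The variational formula for the spectral gap~\cite[Chapter~13]{lp} reads
\begin{equation}\label{eq:var}
\trel=\max_{f}\ \frac{2\min_{z\in\mathbb R}\sum_X\mu(X)(f(X)-z)^2}{\sum_{XX'}c(XX')(f(X)-f(X'))^2},
\end{equation}
where $f$ ranges over nonconstant functions on the states and $XX'$ over the edges of $G^{(k)}$.
For the indicator of a set $\mathcal A$ of states with edge boundary $\partial\mathcal A$, it gives
\begin{equation}\label{eq:cut}
\trel\ge \min\{\mu(\mathcal A),\mu(\mathcal A^c)\}\,/\,c(\partial\mathcal A).
\end{equation}
All stationary probabilities are at least $n^{-\bigO(k)}$, so the standard bounds~\cite[Chapter~12]{lp} give
\begin{equation}\label{eq:mix}
(\trel-1)\ln\tfrac1{2\varepsilon}\ \le\ \tau(\varepsilon)\ \le\ \trel\cdot\bigO\big(k\ln n+\ln\tfrac1\varepsilon\big).
\end{equation}

\block{Counting.}
The union of two adjacent states is a connected set of $k+1$ nodes.
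Conversely, for $v\in X$ we may delete a leaf other than $v$ from a spanning tree of $X$, and add any neighbor of $v$ outside $X$.
Hence
\begin{equation}\label{eq:deg}
\max_{v\in X}d(v)-k+1\ \le\ d(X)\ \le\ k\sum_{v\in X}d(v)\ \le\ k^2\Delta .
\end{equation}

Let $\fam$ be the family of connected sets of $\kappa+1$ nodes, and let $N=|\fam|$.
For \mh these sets are the states.
For \srw they are the unions of adjacent states, as one sees by deleting either of two leaves of a spanning tree.
There are at most $4^\kappa$ rooted plane trees with $\kappa$ edges.
So every node lies in at most $(4\Delta)^\kappa$ members of $\fam$, and $N\le n(4\Delta)^\kappa$.

Now let $U$ be a connected set of more than $k$ nodes, and let $v\in U$ have $\delta$ neighbors in $U$.
At least $\max\{1,\binom\delta\kappa\}\ge(\delta/\kappa)^\kappa$ members of $\fam$ contain $v$ and lie in $U$.
For \srw, each of them gives a different edge with an endpoint that contains $v$.
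For both walks, therefore,
\begin{equation}\label{eq:weight}
\mu(\{X: v\in X\subseteq U\})\ge(\delta/\kappa)^\kappa .
\end{equation}
The same count with $U=V$ gives
\begin{equation}\label{eq:moment}
\textstyle\sum_{v}d(v)^\kappa\le(\kappa+1)\kappa^\kappa N .
\end{equation}

\block{Routes.}
We will give every $S\in\fam$ an ordering $s_1,\dots,s_{\kappa+1}$ whose prefixes are connected, and we put $\hat S=\{s_1,\dots,s_k\}$.
Let $S$ and $S'$ be independent uniform members of $\fam$.
A \emph{route} is a random sequence of connected sets $W_0=\hat S,W_1,\dots,W_L=\hat S'$, with $L$ fixed, such that
\[
W_t=C_t\cup\{w_t\}\quad\text{for a node $w_t$ and a connected set $C_t\subseteq W_{t-1}$ with $|C_t|\le k-1$.}
\]
The sets $W_t$ may have fewer than $k$ nodes, which lets us ignore overlaps between $S$, $S'$ and a path joining them.
The \emph{load} of step $t$ is
\[
\rho_t=N\cdot\max_{Y\subseteq V,\ |Y|=k+1}\Pr[\,W_{t-1}\cup W_t\subseteq Y\,].
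\]

\begin{lemma}[Routing]\label{lem:route}
For every route and every interval $I$ of steps, possibly empty,
\[
\trel\le 4k^3\Delta^{k-\kappa}(1+R),\qquad\text{where}\quad R=\Big(\sqrt{N|I|}+\sum_{t\notin I}\sqrt{\rho_t}\Big)^2 .
\]
\end{lemma}

\block{The sliding route.}
Take a shortest path from $s_1$ to $s'_1$, and repeat its last node until it has $D+1$ entries $p_0,\dots,p_D$.
Let $W_t$ be the set of entries in positions $t+1,\dots,t+k$ of the sequence
\[
s_k,\dots,s_2,\ p_0,\dots,p_D,\ s'_2,\dots,s'_k .
\]
This is a route with $L=k+D-1$, in which $C_t$ occupies positions $t+1,\dots,t+k-1$.
The set $W_{t-1}\cup W_t$ contains the first $i=\max\{0,k+1-t\}$ nodes of $S$ and the first $j=\max\{0,t+1-D\}$ nodes of $S'$.
Let $\nu_i$ be the maximum, over sets $Y$ of $k+1$ nodes, of the number of members of $\fam$ whose first $i$ nodes lie in $Y$.
In particular $\nu_0=N$.
By independence,
\begin{equation}\label{eq:load}
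\rho_t\le \nu_i\nu_j/N,\qquad\text{where } i+j\ge k+2-D,\text{ with equality if } i,j\ge1 .
\end{equation}
This is where a small diameter helps.
For $D\le k$, every transition reveals some nodes of $S$ or $S'$, so few pairs can use it.

\block{The cut at a node.}
Fix $k$, and let $a$ be a node of degree $\Theta(\delta)$, where $\delta$ is large.
An \emph{exit} is a state that avoids $a$ but contains a neighbor of $a$.
Let $F$ be the number of exits, and let $\mathcal A$ be the set of states that contain $a$.
Every edge of $\partial\mathcal A$ ends at an exit, and each exit is the end of at most $k$ such edges.
These edges have capacity $\bigO(\delta^{\kappa-k})$ by~\eqref{eq:deg}, and $\mu(\mathcal A)=\Omega(\delta^\kappa)$ by~\eqref{eq:weight}.
So~\eqref{eq:cut} shows that
\begin{equation}\label{eq:exit}
\trel=\Omega(\delta^k/F)\quad\text{whenever the states avoiding $a$ have weight }\Omega(\delta^\kappa).
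\end{equation}

\subsection{An upper bound for every $k$}\label{sec:general}

To use~\eqref{eq:load} we need orderings in which each revealed node removes its fair share of the possibilities.
The next lemma provides them with a loss that is only exponential in $k$.

\begin{lemma}[Balanced orderings]\label{lem:order}
There are orderings with connected prefixes, and a number $\lambda$ with $1\le\lambda\le4\Delta$ and $\lambda^\kappa\le N$, such that $\nu_i\le2^{\bigO(k)}\lambda^{\kappa+1-i}$ for $1\le i\le k$.
\end{lemma}

Suppose first that $D\le k$, and use the sliding route with these orderings.
If $i,j\ge1$, then~\eqref{eq:load} gives $\rho_t\le2^{\bigO(k)}\lambda^{\kappa+2-i-j}$.
If one of $i,j$ is zero, it gives $\rho_t\le2^{\bigO(k)}\lambda^{\kappa+1-i-j}$.
In both cases
\[
\rho_t\le2^{\bigO(k)}\lambda^{\kappa-k+D}\le2^{\bigO(k)}\Delta^{\kappa-k+D}.
\]
There are fewer than $2k$ steps, so Lemma~\ref{lem:route} yields $\trel\le2^{\bigO(k)}\Delta^D$.

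Suppose next that $D>k$ and $\Delta\ge3$, and write $b=\Delta-1$.
Define the \emph{depth} of step $t$ as $h_t=\max\{0,\min\{t-k,D-t\}\}$, so that $h_t\le J$.
There are $2k$ steps of depth zero, and at most two of each positive depth.
The set $W_{t-1}\cup W_t$ contains $p_{h_t}$ if $t-k\le D-t$, and it contains $p_{D-h_t}$ otherwise.
If this set lies in $Y$, then $s_1$ in the first case, or $s'_1$ in the second, is within distance $h_t$ of $Y$.
A ball of radius $h$ has at most $1+\Delta(b^h-1)/(b-1)\le3b^h$ nodes.
Thus
\[
\rho_t\le3(k+1)\,b^{h_t}(4\Delta)^\kappa .
\]
Summing a geometric series in Lemma~\ref{lem:route} gives $\trel\le2^{\bigO(k)}\Delta^kb^J$.

If $b^J>n$, we instead let $I$ consist of the steps of depth greater than $\log_bn$.
This is an interval with $|I|\le2(1+J-\log_bn)$.
The other steps satisfy $\sum_{t\notin I}\sqrt{\rho_t}\le2^{\bigO(k)}\sqrt{n\Delta^\kappa}$.
Since $N\le n(4\Delta)^\kappa$, we have proved the following.

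\begin{theorem}[General upper bound]\label{thm:general}
Let $k\ge2$ and $\Delta\ge3$. For both walks,
\[
\trel\le2^{\bigO(k)}\cdot
\begin{cases}
\Delta^D&\text{if } D\le k,\\
\Delta^k(\Delta-1)^J&\text{if } D>k,\\
n\Delta^k(1+J-\log_{\Delta-1}n)&\text{if } D>k\text{ and }(\Delta-1)^J>n .
\end{cases}
\]
In particular, $\trel\le2^{\bigO(k)}\Delta^D$ for every $D$.
\end{theorem}

For very large diameter we need one more estimate.
It holds because a shortest path cannot contain many nodes of large degree.

\begin{lemma}[Very large diameter]\label{lem:cap}
For fixed $k$, both walks satisfy $\trel=\bigO(n^2\Delta^\kappa)$.
\end{lemma}

\subsection{Sharper upper bounds for $k-2\le D\le k$}

Fix $k$ and let $D\ge2$.
The bounds of this subsection increase with $\Delta$, so we may assume that $\Delta$ is the true maximum degree.
Then $N=\Omega(\Delta^\kappa)$ by~\eqref{eq:moment}.

For each $S\in\fam$, choose a node of $S$ whose degree in $G$ is largest, and call it the \emph{hub} of $S$.
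The set $S$ can be grown from any nonempty subset by repeatedly adding a neighbor of a node already present.
Hence, for a set $A$ of $i$ nodes and a node $a\in A$,
\begin{equation}\label{eq:hub}
|\{S\in\fam: A\subseteq S,\ S\text{ has hub }a\}|=\bigO(d(a)^{\kappa+1-i}).
\end{equation}
H\"older's inequality and~\eqref{eq:moment} give, for every node $y$,
\begin{equation}\label{eq:holder}
\textstyle\sum_{a\in\Gamma(y)}d(a)^{\kappa-1}=\bigO\big(d(y)^{1/\kappa}N^{1-1/\kappa}\big).
\end{equation}
The diameter bound applies to the neighbors of two hubs as well as to the hubs themselves.
We therefore spread the routes over shortest paths between neighbors.

\block{The cases $D=k$ and $D=k-1$.}
Order each $S$ so that $s_2$ is its hub and $s_1$ is a neighbor of the hub, and use the sliding route.
Clearly $\nu_i=\bigO(\Delta^{\kappa+1-i})$ for $i\ge1$.
By~\eqref{eq:hub}, the number of sets with $s_1=y$ is $\bigO(\omega(y))$, where
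\[
\omega(y)=\sum_{a\in\Gamma(y),\ d(a)\ge d(y)}d(a)^{\kappa-1}.
\]
We have $\omega(y)=\bigO(N/d(y))$ by~\eqref{eq:moment}, and $\omega(y)^\kappa=\bigO(d(y)N^{\kappa-1})$ by~\eqref{eq:holder}.
Multiplying the two estimates eliminates $d(y)$, and shows that
\[
\nu_1=\bigO(N^{\kappa/(\kappa+1)}).
\]
Now apply~\eqref{eq:load}.
A step with $i=0$ or $j=0$ has load $\bigO(\Delta^{\kappa-k+D-1})$.
If $D=k$, the only other step has $i=j=1$, and its load is at most
\[
\nu_1^2/N=\bigO(\nu_1^{1-1/\kappa})=\bigO(\Delta^{\kappa-1}).
\]
If $D=k-1$, the other steps have $\{i,j\}=\{1,2\}$, and their load is at most
\[
\nu_2\nu_1/N=\bigO\big(\Delta^{\kappa-1}N^{-1/(\kappa+1)}\big)=\bigO\big(\Delta^{\kappa-1-\kappa/(\kappa+1)}\big).
\]

\block{The case $D=k-2$.}
Here $\kappa\ge3$.
Order each set with its hub first, and write $a=s_1$ and $a'=s'_1$.
For each pair of nodes $(x,y)$, fix a shortest path $P$ from $x$ to $y$, padded as before to $D+1=k-1$ entries.
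Let $Q=Q(x,y)$ be the largest degree on $P$.
Call a pair $(x,y)\in\Gamma(a)\times\Gamma(a')$ \emph{good} if
\[
Q(x,y)\ge\theta:=\big(\max\{d(a),d(a')\}/(2D+2)\big)^{1/D}.
\]
At least half of the pairs are good.
This is clear if $\theta\le1$.
Otherwise suppose, by symmetry, that $d(a)\ge d(a')$.
From a given $y$, paths of length at most $D$ through nodes of degree below $\theta$ reach at most $(D+1)\theta^D=d(a)/2$ nodes $x$, which proves the claim.

Draw a uniform good pair $(x,y)$, and then a uniform neighbor $z$ of a fixed node of degree $Q$ on $P$.
Slide a window of $k$ entries along the sequence
\[
s_k,\dots,s_1,\ P,\ s'_1,\dots,s'_k .
\]
Between the two central windows $\{a\}\cup P$ and $P\cup\{a'\}$, insert the set $P\cup\{z\}$.
The result is a route with $2k$ steps.
We bound the loads of the first $k$ steps; the others are symmetric.

For $t\le k-2$, the set $W_{t-1}\cup W_t$ contains $x$ and the first three nodes of $S$.
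Given $S$ and $S'$, the node $x$ lies in a fixed set $Y$ with probability $\bigO(1/d(a))$.
So $\rho_t=\bigO(\Delta^{\kappa-3})$ by~\eqref{eq:hub}.

For $t=k-1$ and $t=k$, the set $W_{t-1}\cup W_t$ contains $a$, $x$ and $y$.
Fix their values in $Y$, which can be done in $\bigO(1)$ ways.
Given $S$ with hub $a$, the pair $(x,y)$ is drawn with probability at most
\[
\sum_{a'\in\Gamma(y)}\frac{\bigO(d(a')^\kappa)}{N}\cdot\frac{2}{d(a)d(a')}
=\bigO\Big(\frac{d(y)^{1/\kappa}}{d(a)N^{1/\kappa}}\Big)
=\bigO\Big(\frac{Q^{1/\kappa}}{d(a)\Delta}\Big),
\]
by~\eqref{eq:hub} and~\eqref{eq:holder}.
This probability is zero unless $Q\ge(d(a)/(2D+2))^{1/D}$.
Step $k-1$ also requires $s_2\in Y$, which leaves $\bigO(d(a)^{\kappa-1})$ choices of $S$.
Hence $\rho_{k-1}=\bigO(\Delta^{\kappa-3+1/\kappa})$.
In step $k$ there are $\bigO(d(a)^\kappa)$ choices of $S$, and $z\in Y$ has probability $\bigO(1/Q)$.
Each triple $a,x,y$ therefore contributes $\bigO(d(a)^{\kappa-1}Q^{-(\kappa-1)/\kappa}/\Delta)$ to the load, and the lower bound on $Q$ gives
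\[
\rho_k=\bigO\big(\Delta^{\kappa-2-\frac{\kappa-1}{\kappa D}}\big).
\]
This is the largest of the three bounds.

In each case the route has $\bigO(1)$ steps, so Lemma~\ref{lem:route} gives the following.

\begin{theorem}[Diameter close to $k$]\label{thm:critical}
Fix $k\ge2$ and let $D\ge2$.
For both walks, $\trel$ is $\bigO(\Delta^{D-1})$ if $D=k$, it is $\bigO(\Delta^{D-\kappa/(\kappa+1)})$ if $D=k-1$, and it is $\bigO(\Delta^{D-(\kappa-1)/(\kappa D)})$ if $D=k-2$.
\end{theorem}

\subsection{Slow graphs for fixed $k$}

We now match every line of~\eqref{eq:main}.
The graph $K_{k+1}$ has $\trel=2k/(k+1)\ge4/3$, so there is nothing to prove when the claimed bound is at most a constant.
The first three constructions have a size parameter $\delta$ and $\bigO(\delta)$ nodes, and consecutive admissible values of $\delta$ have bounded ratio.
For large $\Delta$ we can thus choose $\delta=\Theta(\Delta)$ so that the whole graph has at most $\Delta$ nodes.

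\block{Layers, for $2\le D\le k-2$.}
We place nodes of large degree at distance $D$ from each other, and keep the diameter at $D$ with nodes of much smaller degree.
Let $q$ be large, let $2\le r\le q$ and $1\le m\le q$, and put $\delta=q^D$ and $g=rq^{D-1}$.
Note that $q\le g\le\delta$.

The nodes are triples $(i,u,w)$.
Here $i\in\{0,\dots,D\}$ is the \emph{layer} and $w\in[q]^{D-1}$, while $u\in[q]$ if $i=0$ and $u\in[r]$ otherwise.
So layer $0$ has $\delta$ nodes, and every other layer has $g$.
The edges are as follows.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Join $(0,u,w)$ to $(1,u',w)$, for all $u,u',w$.
\item Join two distinct nodes in positive layers if their layers differ by at most one and their words $(u,w)$ differ in at most one of the $D$ coordinates.
\item Join $a=(0,1,(1,\dots,1))$ to all other nodes of layer $0$.
\item Choose $m$ \emph{targets} in layer $D$ whose $w$ has no coordinate equal to $1$, and join each to all other nodes of layer $D$. There are $r(q-1)^{D-1}\ge q$ candidates.
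\end{itemize}
Two nodes in positive layers are within distance $D$, because one step can correct a coordinate and change the layer at the same time.
From layer $0$, one step chooses $u'$ freely, and $D-1$ more steps correct $w$ and the layer.
Two nodes of layer $0$ are within distance two.
So the diameter is at most $D$.

We have $d(a)=\Theta(\delta)$.
In $G-a$, the nodes of layer $0$ have degree $r$, the targets have degree $\bigO(g)$, and all other nodes have degree $\bigO(q)$.
By~\eqref{eq:weight}, the states inside layer $D$ have weight $\Omega(mg^\kappa)$.

We count the exits.
An exit without a target contains either one of the at most $\delta r$ edges between layers $0$ and $1$, or one of the $r$ neighbors of $a$ in layer $1$.
The number of these exits is
\[
\bigO(\delta rq^{k-2}+rq^{k-1})=\bigO(\delta gq^{k-D-1}).
\]
If an exit $X$ contains a target, then $X\cup\{a\}$ contains a path from $a$ to a target with no target in its interior.
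Its length $\ell$ lies between $D$ and $k$, and the rest of $X$ can be chosen in $\bigO(g^{k-\ell})$ ways.
We count these paths by length.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Let $\ell=D$. Every step goes up one layer, and each of the last $D-1$ steps must set a different coordinate of $w$ to its final value. The target then determines $u$ along the path. There are at most $m(D-1)!$ paths.
\item Let $\ell=D+1$. If the second node is in layer $0$, all later steps go up, and counting backwards from the target gives $\bigO(mq^D)$ paths. If it is in layer $1$, counting forwards gives $\bigO(rq^{D-1}m)$ paths. The total is $\bigO(m\delta)$.
\item Let $\ell\ge D+2$. There are $\bigO(\delta r)$ choices for the first two interior nodes, and $\bigO(q)$ for each later one. This gives $\bigO(m\delta rq^{\ell-3})=\bigO(m\delta g^{\ell-D-1})$ paths.
\end{itemize}
Altogether,
\[
F=\bigO\big(\delta g\,q^{k-D-1}+m\delta g^{k-D-1}\big).
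\]
If $D\le k-3$, take $r=q$ and $m=1$, so that $g=\delta$.
Since $k-D-1\le D(k-D-2)$, we get $F=\bigO(\delta^{k-D})$, and~\eqref{eq:exit} gives $\trel=\Omega(\delta^D)$.

If $D=k-2$, take $m=q=x^\kappa$ and $r=x^{\kappa-1}$ for a large integer $x$.
Then $\delta=x^{\kappa D}$ and $g=\delta/x$, so $mg^\kappa=\delta^\kappa$.
Also $F=\bigO(\delta gq)=\bigO(\delta^2x^{\kappa-1})$.
Now~\eqref{eq:exit} gives $\trel=\Omega(\delta^{D-(\kappa-1)/(\kappa D)})$.

\block{Threads, for $D\in\{k-1,k\}$.}
Take a clique of $g=q^\kappa$ nodes and one further node $a$.
Join $a$ to each clique node by $q$ paths of length $D\ge2$, all with new interior nodes.
Then $a$ has degree $\delta=q^{\kappa+1}$, and the clique nodes have degree at most $2g$.
Any two nodes lie on a closed walk of length at most $2D+1$, so the diameter is at most $D$.
The states inside the clique have weight $\Omega(g^{\kappa+1})=\Omega(\delta^\kappa)$.

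Since $k\ge D$, an exit contains all $D$ nodes other than $a$ of one of the $\delta$ paths.
If $D=k$, then $F=\delta$, and~\eqref{eq:exit} gives $\trel=\Omega(\delta^{D-1})$.
If $D=k-1$, then $F\le2g\delta$, and it gives $\trel=\Omega(\delta^D/g)=\Omega(\delta^{D-\kappa/(\kappa+1)})$.

\block{Two cliques, for $D=k+1$.}
Join two cliques $K$ and $K'$ of $\delta$ nodes each by a path of length $k-1$ that starts at $p\in K$.
The diameter is $k+1$.
Let $\mathcal A$ be the set of states that meet $K\setminus\{p\}$.
Both $\mathcal A$ and its complement have weight $\Omega(\delta^{\kappa+1})$.
A state outside $\mathcal A$ with a neighbor in $\mathcal A$ contains $p$, so it is the joining path.
The edges at this one state have total capacity $\bigO(\delta^{\kappa-k+1})$.
Thus $\trel=\Omega(\delta^k)$ by~\eqref{eq:cut}, as required for $J=0$.

\block{Two trees, for $D\ge k+2$.}
Put $b=\Delta-1$ and $\eta=1/(k+10)$, and let
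\[
m=\min\{b^J,\lfloor\eta n\rfloor\},\qquad \delta=\min\{b,m\}.
\]
We may assume that $m>k$, since otherwise the claimed bound is a constant.
Then $\delta=\Theta(\Delta)$, and $j=\lceil\log_bm\rceil$ satisfies $1\le j\le J$.

A \emph{block} consists of the $m$ leftmost leaves of the complete $b$-ary tree of depth $j$ together with their ancestors, with each group of sibling leaves made into a clique.
It has at most $2m+j+1\le4m$ nodes, and at least $m/2$ of its leaves have degree $\delta$.
By~\eqref{eq:weight}, the states inside a block have weight $\Omega(m\delta^\kappa)$.

Join the roots of two blocks by a path $p_0,\dots,p_{kh}$, where
\[
h=\min\big\{1+\lfloor(J-j)/k\rfloor,\ \lfloor\eta n\,\delta^{\kappa-k}\rfloor\big\}\ge1 .
\]
Call $p_0,p_k,\dots,p_{kh}$ the \emph{posts}.
For \mh only, attach pendant nodes to each post of degree below $\delta$ until it has degree $\delta$.
The graph has at most $(8+k+2)\eta n=n$ nodes, maximum degree at most $\Delta$, and diameter at most $2j+kh\le k+2J\le D$.

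A state contains at most one post, and a state without a post lies inside a block.
Let $f(X)=i$ if $X$ contains $p_{ki}$, and let $f$ be $0$ inside the first block and $h$ inside the second.
A state without a post has all its neighbors inside its own block.
So if $f$ changes along an edge, the union of its two states contains two posts, and it is the segment between consecutive posts.
There are $h$ such edges.
On each of them $f$ changes by one, and the capacity is $\bigO(\delta^{\kappa-k})$ by~\eqref{eq:deg}.
Now~\eqref{eq:var} gives
\[
\trel=\Omega\Big(\frac{h^2m\delta^\kappa}{h\,\delta^{\kappa-k}}\Big)=\Omega(hm\Delta^k).
\]
If $b^J\le n$, then $m=\Omega(b^J)$, and we obtain the fifth line of~\eqref{eq:main}.
Otherwise $m=\Omega(n)$ and
\[
1+\lfloor(J-j)/k\rfloor\ge(2+J-j)/(2k)\ge(1+J-\log_bn)/(2k),
\]
and we obtain the sixth line.

Together with Theorems~\ref{thm:general} and~\ref{thm:critical}, Lemma~\ref{lem:cap} and~\eqref{eq:mix}, the four constructions prove our main result.

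\begin{theorem}[Worst-case relaxation and mixing time]\label{thm:main}
Fix $k\ge2$.
For both walks, \eqref{eq:main} holds for all integers $n>\Delta>k$ and $D\ge2$.
Writing $T=T_k(n,\Delta,D)$, the worst-case value of $\tau(1/4)$ is $\Omega(T)$ and $\bigO(T\log n)$.
For $0<\varepsilon\le1/n$, the worst-case value of $\tau(\varepsilon)$ is $\Theta(T\ln\varepsilon^{-1})$.
\end{theorem}

\subsection{A slow graph for growing $k$}

We now show that the factor $2^{\bigO(k)}$ in the bound $2^{\bigO(k)}\Delta^D$ cannot be made subexponential.
The idea is that a grid can be covered by all its rows or by all its columns, whereas half of each covers only three quarters of it.

Let $\gamma>0$ be a small absolute constant, let $n$ be large, and let $\gamma^{-1}\ln n\le k\le n^\gamma$.
In this construction, hidden constants are absolute and independent of $\gamma$.
Put $h=\lceil k/\ln n\rceil$, so that
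\[
1/\gamma\le h\le k\qquad\text{and}\qquad k\le h\ln n\le(1+\gamma)k .
\]
Consider an $h\times h$ grid of cells.
Create a \emph{selector} node for each row, for each column and for each pair of distinct cells.
There are at most $h^4$ selectors, and we join them into a clique.
The rest of the $n$ nodes are \emph{points}, distributed as evenly as possible among the cells.
There are at least $(1-\gamma)n$ points, and at most $(1+\gamma)n/h^2$ in each cell.
Join each point to the selectors whose row, column or pair contains its cell.
Any two points have a common neighbor, so the diameter is two.
A state consists of a nonempty set of selectors, together with some points adjacent to that set.

Let $\sigma(X)$ be the number of row selectors in $X$ minus the number of column selectors.
Put $\mathcal A=\{X:\sigma(X)\ge1\}$ and $B=n^k/k!$.
The $h$ row selectors together with any $k-h$ points form a state in $\mathcal A$.
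The column selectors likewise give states outside $\mathcal A$.
Hence
\begin{equation}\label{eq:sides}
\min\{\mu(\mathcal A),\mu(\mathcal A^c)\}\ \ge\ \frac{((1-2\gamma)n)^{k-h}}{k!}\ \ge\ B\,\big(e^{-1}-\bigO(\gamma)\big)^k .
\end{equation}

A move changes $\sigma$ by at most two, so every edge of $\partial\mathcal A$ has an endpoint with $\sigma\in\{0,1\}$.
Consider such a state with $i=uh$ selectors, of which $xh$ are rows and $yh$ are columns.
Then $x+y\le u$ and $|x-y|\le\gamma$.
The fraction of cells covered by its selectors is at most
\[
x+y-xy+\frac{2i}{h^2}\ \le\ (x+y)-\frac{(x+y)^2}{4}+\frac{\gamma^2}{4}+2\gamma u .
\]
Let $\psi(u)=u-u^2/4$ for $u\le2$, and $\psi(u)=1$ for $u>2$.
Then the selectors are adjacent to at most $\theta n$ points, where $\theta=\psi(u)+C\gamma$ for an absolute constant $C\ge1$.
The number of such states with $i$ selectors is therefore at most
\[
h^{4i}\frac{(\theta n)^{k-i}}{(k-i)!}\ \le\ B\theta^k\Big(\frac{k^5}{\gamma n}\Big)^i\ \le\ B\theta^kn^{-(1-6\gamma)i}\ \le\ B\big(\theta e^{-(1-6\gamma)u}\big)^k .
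\]
For $u\le2$ we have $\psi(u)e^{-u}\le ue^{-5u/4}\le4/(5e)$.
For $u>2$ we have $\theta e^{-(1-6\gamma)u}\le e^{-2}+\bigO(\gamma)$.
So $\theta e^{-(1-6\gamma)u}\le4/(5e)+\bigO(\gamma)$ for all $u$.

There are at most $k$ values of $i$, every state has at most $kn$ neighbors, and all capacities are at most one.
Since $k^2n\le n^3\le e^{3\gamma k}$, it follows that
\[
c(\partial\mathcal A)\le B\,\big(4/(5e)+\bigO(\gamma)\big)^k .
\]
By~\eqref{eq:cut} and~\eqref{eq:sides}, $\trel\ge(5/4-\bigO(\gamma))^k$.
Choosing $\gamma$ small gives the following.

\begin{theorem}[Exponential time at diameter two]\label{thm:exp}
There is an absolute constant $\gamma>0$ such that, for all large $n$ and all $k$ with $\gamma^{-1}\ln n\le k\le n^\gamma$, some $n$-node graph of diameter two has $\trel\ge(6/5)^k$ for both walks.
\end{theorem}

On the other hand, Theorem~\ref{thm:general} and~\eqref{eq:mix} give $\tau(1/4)\le2^{\bigO(k)}n^D\log n$.
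The two bounds meet at logarithmic subgraph size.

\begin{corollary}[Threshold for polynomial mixing]
Fix $D\ge2$, and let $2\le k=k(n)\le n^\gamma$.
For each of the two walks, the maximum of $\tau(1/4)$ over $n$-node graphs of diameter at most $D$ is bounded by a polynomial in $n$ if and only if $k=\bigO(\log n)$.
\end{corollary}

\subsection{Comparison of the bounds}

Table~\ref{tab:compare} compares Theorem~\ref{thm:main} with the bounds of~\cite{mg} for $k=5$ and $\Delta=n-1$.
The rows for \srw describe the walk that \psrw runs in order to sample subgraphs with six nodes.
In this setting, the earlier bound for \mh has the right exponent exactly when $D\ge k+2$.
The earlier bound for \srw exceeds the truth by a factor of order at least $n$.

\begin{table}[ht]
\centering
\caption{Exponent of $n$ in the worst-case mixing time, for $k=5$, $\Delta=n-1$ and fixed $D$.}\label{tab:compare}
\smallskip
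\begin{tabular}{lcccccc}
\toprule
Diameter $D$ & $2$ & $3$ & $4$ & $5$ & $6$ & $\ge7$\\
\midrule
\mh, upper bound of~\cite{mg} & $6$ & $6$ & $6$ & $6$ & $6$ & $6$\\
\mh, exact & $2$ & $11/4$ & $16/5$ & $4$ & $5$ & $6$\\
\midrule
\srw, upper bound of~\cite{mg} & $7$ & $7$ & $7$ & $7$ & $7$ & $7$\\
\srw, exact & $2$ & $41/15$ & $19/6$ & $4$ & $5$ & $6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For fixed $k$, we have determined the worst-case relaxation time of the two standard $k$-subgraph walks, up to a constant factor, for all $n>\Delta>k$ and $D\ge2$.
The diameter turns out to control the exponent of $\Delta$, with two fractional values just below $D=k$.
For fixed $D\ge2$ and $k$ up to a small power of $n$, worst-case mixing is polynomial exactly when $k=\bigO(\log n)$.
Two gaps remain.
At constant accuracy, our bounds on the mixing time differ by a factor $\bigO(\log n)$.
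For growing $k$, we have not determined the base of the exponential.

\appendix
\section*{\Large Appendix}

\section{Proofs}\label{sec:proofs}

\subsection{Lemma~\ref{lem:route}: Routing}

Every route satisfies $\trel\le4k^3\Delta^{k-\kappa}(1+R)$.

\begin{proof}
We first \emph{lift} the route to states $X_t\supseteq W_t$, starting from $X_0=\hat S$.
If $w_t\in X_{t-1}$, let $X_t=X_{t-1}$.
Otherwise, grow $C_t$ inside $X_{t-1}$ to a connected set of $k-1$ nodes, and add $w_t$ to obtain $X_t$.
This set is connected because $W_t$ is, and it is adjacent to $X_{t-1}$.
At the end, $X_L=\hat S'$.
Lifting a sliding route between two given states also shows that the $k$-state graph of any connected graph is connected.

For a function $f$ on the states, let $\en(f)=\sum_{XX'}(f(X)-f(X'))^2$, summed over the edges of $G^{(k)}$.
Step $t$ can traverse the edge $XX'$ only if $W_{t-1}\cup W_t\subseteq X\cup X'$.
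Hence
\[
\mathbb E\,(f(X_t)-f(X_{t-1}))^2\le\rho_t\,\en(f)/N .
\]
The states before and after the interval $I$ are joined by a simple path with at most $|I|$ edges.
By Cauchy--Schwarz, the squared difference of their values is at most $|I|\,\en(f)$.
Let $z$ be the mean of $f(\hat S)$.
The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:poincare}
2\sum_{S\in\fam}(f(\hat S)-z)^2=N\,\mathbb E\,(f(\hat S)-f(\hat S'))^2\le R\,\en(f).
\end{equation}

For \mh we have $\hat S=S$, and all capacities are at least $1/(k^2\Delta)$.
So~\eqref{eq:var} and~\eqref{eq:poincare} give $\trel\le k^2\Delta R$.

For \srw, let $\en_S(f)$ be the part of $\en(f)$ that comes from edges with union $S$, so that $\sum_S\en_S(f)=\en(f)$.
The states inside $S$ number at most $k+1$, and they are connected by these edges.
Thus $(f(X)-f(\hat S))^2\le k\,\en_S(f)$ for each of the at most $k$ states $X\subset S$ other than $\hat S$.
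Also, a state has at most $k$ neighbors inside any one $S$ that contains it.
Therefore
\begin{align*}
\sum_Xd(X)(f(X)-z)^2
&\le k\sum_{S\in\fam}\sum_{X\subset S}(f(X)-z)^2\\
&\le2k^3\en(f)+2k(k+1)\sum_{S\in\fam}(f(\hat S)-z)^2 .
\end{align*}
Now~\eqref{eq:var} and~\eqref{eq:poincare} give $\trel\le4k^3+2k(k+1)R$.
\end{proof}

\subsection{Lemma~\ref{lem:order}: Balanced orderings}

There are orderings with $\nu_i\le2^{\bigO(k)}\lambda^{\kappa+1-i}$ for $1\le i\le k$, where $1\le\lambda\le4\Delta$ and $\lambda^\kappa\le N$.

\begin{proof}
For $0\le j\le\kappa$, let $\phi_j(v)$ be the number of connected sets of $j+1$ nodes that contain $v$.
Put $\lambda=\max_v\phi_\kappa(v)^{1/\kappa}$.
Then $1\le\lambda\le4\Delta$ and $\lambda^\kappa\le N$.

\block{Counting smaller sets.}
Fix $v$ and write $\phi_j=\phi_j(v)$.
We claim that
\begin{equation}\label{eq:convex}
\phi_j^2\le4^{j+r}\phi_{j-r}\,\phi_{j+r}\qquad\text{for } 0\le r\le\min\{j,\kappa-j\}.
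\end{equation}
To each set counted by $\phi_j$, assign a connected subset of $j-r+1$ nodes that contains $v$.
By Cauchy--Schwarz, at least $\phi_j^2/\phi_{j-r}$ ordered pairs of sets receive the same subset.
The union of such a pair is connected and has at most $j+r+1$ nodes, so it extends to a set counted by $\phi_{j+r}$.
That set has $4^{j+r}$ ordered pairs of subsets containing $v$.
This proves~\eqref{eq:convex}.

Let $M$ be the maximum of $\phi_j/\lambda^j$ over $0\le j\le\kappa$.
Apply~\eqref{eq:convex} at a maximizing index $j$, with $r=\min\{j,\kappa-j\}$.
Either $j-r=0$ or $j+r=\kappa$, and at these two indices the ratio is at most one.
Hence $M^2\le4^\kappa M$, that is, $M\le4^\kappa$.
We deduce that
\begin{equation}\label{eq:small}
\phi_j\le(4\kappa/j)^{2j}\lambda^j\qquad\text{for } 1\le j\le\kappa .
\end{equation}
For $j\ge\kappa/2$ this follows from $M\le4^\kappa\le4^{2j}$.
For $j<\kappa/2$ it follows by downward induction, since~\eqref{eq:convex} with $r=j$ gives
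\[
\phi_j^2\le16^j\phi_{2j}\le16^j(2\kappa/j)^{4j}\lambda^{2j}=(4\kappa/j)^{4j}\lambda^{2j}.
\]

\block{The orderings.}
For each $S\in\fam$ choose a rooted spanning tree.
List its nodes in depth-first preorder, visiting the children of each node in nondecreasing order of subtree size.
All prefixes are connected.

Consider the prefix $A$ of length $i\ge1$.
The nodes of $A$ that have a child outside $A$ lie on the path from the root to $s_i$.
Call them $a_0,a_1,\dots$, starting from the top.
The node $a_{l+1}$ lies in the subtree of a visited child of $a_l$, and $a_l$ has an unvisited child whose subtree is at least as large.
So $a_{l+1}$ has at most half as many proper descendants as $a_l$, and $a_l$ has at most $\kappa/2^l$ of them.
In particular, there are at most $1+\log_2\kappa$ nodes $a_l$.

Let $A_l$ consist of $a_l$ and the subtrees of its unvisited children, and let $j_l=|A_l|-1$.
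Each $A_l$ is connected, and $S$ is the union of $A$ and the sets $A_l$.
Moreover, $1\le j_l\le\kappa/2^l$ and $\sum_lj_l=\kappa+1-i$.

Now fix a set $Y$ of $k+1$ nodes, and count the sets $S$ with $A\subseteq Y$.
There are at most $2^{k+1}$ choices of $A$, and $k^{\bigO(\log k)}\le2^{\bigO(k)}$ choices of the list of pairs $(a_l,j_l)$.
The function $x\mapsto(4\kappa/x)^{2x}$ increases on $(0,\kappa]$.
By~\eqref{eq:small}, the number of choices of the sets $A_l$ is therefore at most
\[
\prod_l(4\kappa/j_l)^{2j_l}\lambda^{j_l}\ \le\ \lambda^{\kappa+1-i}\prod_{l\ge0}2^{2\kappa(l+2)/2^l}\ =\ 2^{12\kappa}\lambda^{\kappa+1-i}.\qedhere
\]
\end{proof}

\subsection{Lemma~\ref{lem:cap}: Very large diameter}

For fixed $k$, both walks satisfy $\trel=\bigO(n^2\Delta^\kappa)$.

\begin{proof}
Let $X$ and $X'$ be states, each ordered with connected prefixes.
Slide from $X$ to $X'$ along a shortest path $P$ between their first nodes, this time without padding.
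Lift the route to states $X_t$ as in the proof of Lemma~\ref{lem:route}.
We claim that the sum of $1/c(e)$ over the traversed edges $e$ is $\bigO(n)$.

For \srw this holds because there are at most $k+n$ steps.
For \mh the sum is at most $2\sum_td(X_t)$.
All but at most $2k$ of the states $X_t$ consist of $k$ consecutive nodes of $P$, and each node of $P$ lies in at most $k$ of these windows.
No node of $G$ has more than three neighbors on a shortest path, so $\sum_{v\in P}d(v)\le3n$.
By~\eqref{eq:deg}, $\sum_td(X_t)\le3k^2n+2k^3\Delta=\bigO(n)$, where we may take $\Delta<n$.
This proves the claim.

After erasing loops from the walk, Cauchy--Schwarz shows that $(f(X)-f(X'))^2$ is at most $\bigO(n)$ times the denominator of~\eqref{eq:var}.
Fix $X'$ and take $z=f(X')$ in the numerator.
The total weight of all states is $\bigO(N)=\bigO(n\Delta^\kappa)$, and the lemma follows.
\end{proof}

\end{document}
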